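# Transfer learning for sparse linear discriminant analysis from many small studies: the exact minimax risk and a study-size barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a collection of small auxiliary studies can contribute to sparse linear discriminant analysis. There are $K$ independent Gaussian studies of size $m$, in which each observation belongs to either class with probability $1/2$. Their discriminant directions have mean equal to the $s$-sparse target direction and total variance at most $h^2$. All covariance matrices have eigenvalues in $[1,\kappa]$, and the studies may otherwise differ arbitrarily. Let the dimension $p$ tend to infinity, with $2\le s=o(p)$, $2\le m=o(p)$, a balanced target sample of size $n=o(s\log(p/s))$, and squared Mahalanobis separation $\Delta$ in the target. For fixed $m$, the minimax misclassification rate, optimized over the number of studies, is asymptotically

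$$
\Phi\left(-\frac12\sqrt{\frac{n}{n+1}\Big(\Delta-\frac{\kappa h^2}{\sinh^2(t\omega)}\Big)_+}\right),\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad t=m-1 .
$$

Thus each observation in a study after the first is worth one step of Chebyshev iteration, and no number of studies makes up for a missing step. The formula also gives the minimax rate for each fixed $t\le m-1$ when $K\to\infty$ and $(p/m)^{t-1}\log^{2t+1}p\ll Km/s\ll(p/m)^t$. A corrected pooled moment equation attains it. The barrier comes from an exact non-identifiability result, which extends to every continuous spectral transform of the mean difference.

**Keywords:** transfer learning; linear discriminant analysis; moment equation; minimax risk; identifiability; polynomial approximation

**Mathematics Subject Classification:** 62H30, 62C20, 62R07

## 1. Introduction

A classification problem often comes with very few labelled observations, although the same two classes have been compared in many other studies. Transfer learning asks how those studies should be used. Its statistical theory covers sparse linear regression [2], generalized linear models [3], and the cost of not knowing which sources are useful [4].

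We consider linear discriminant analysis (LDA). A new observation $Z$ comes from $N(\mu+\delta/2,\Sigma)$ or $N(\mu-\delta/2,\Sigma)$ with equal probability. Fisher's rule chooses the first class when

$$
(Z-\mu)^\top\beta\ge0,\qquad \beta=\Sigma^{-1}\delta. \tag{1.1}
$$

Its error is $\Phi(-\sqrt\Delta/2)$, where $\Delta=\beta^\top\Sigma\beta$. Cai and Liu [5] estimate an $s$-sparse $\beta$ from the moment equation $\Sigma\beta=\delta$, and Cai and Zhang [6] give the minimax theory for one study. For transfer, Helm et al. [7] combine the target direction with an average of source directions. The papers [8, 9] find limiting errors and optimal weights in random-effects models with a fixed number of studies, each of size proportional to $p$.

Our starting point is the Trans-LPD method of Wang, Ma, Li and Lin [1]. It pools means and covariance matrices across studies, and its bias is governed by the average of the discrepancies

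$$
r^{(k)}=\Sigma^{(k)}\beta-\delta^{(k)}=\Sigma^{(k)}(\beta-\beta^{(k)}). \tag{1.2}
$$

Because only moments are pooled, the method can use studies that are far too small to be fitted separately. Its risk bound, however, contains a term of order $\sqrt{s\log p/n}$, where $n$ is the target sample size. Very small target samples and large numbers of studies are among the settings that [1] leaves for further work.

These settings raise a basic question. Suppose that the auxiliary directions $\beta^{(k)}$ are correct on average. Can sufficiently many small studies then replace the missing target data? Pooling need not achieve this, because $\beta^{(k)}$ and $\Sigma^{(k)}$ are generally dependent and (1.2) need not average to zero.

In the model of Section 1.1, we show that no method achieves it when the study size is bounded and $p\to\infty$. We find the exact limiting minimax risk, and a method that attains it. We also determine, outside logarithmic windows, how many studies each improvement over pooling requires.

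Several lines of earlier work are related.

- Averaging unit-specific coefficients is classical in panel data, usually with at least as many observations as coefficients per unit [10, 11]. Polynomial interpolation is used for average effects in [12].
- The closest methods are those of Kong and Valiant [13]. They combine unbiased estimates of covariance powers with Chebyshev approximation to estimate explained variance from one sample, and they prove lower bounds on the sample size. Our estimator borrows this idea. Lu [14] treats linear functionals in one regression of proportional dimension.
- Our extremal matrices are of the kind used in the complexity theory of linear equations [16]. Our bound for finite $K$ uses information percolation [17, 18].

The main new argument is the lower bound that holds for every $K$. For binomial mixtures, $m$ trials reveal only $m$ moments [15]. That reasoning is unavailable here, since a Gaussian study yields unbiased estimates of polynomials of arbitrarily high degree. We instead cancel all information about the target direction exactly, by correlating small changes of the mean with the eigenvalue multiplicities of the covariance matrix.

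### 1.1. Model set-up

The target sample has $n/2\ge1$ observations from each of $N(\mu\pm\delta/2,\Sigma)$ on $\mathbb R^p$. Independently, the auxiliary parameters $(\mu^{(k)},\delta^{(k)},\Sigma^{(k)})$, $k=1,\dots,K$, are i.i.d. from an unknown law $G$. Given its parameters, study $k$ consists of $m$ independent pairs $(y_i,X_i)$ with

$$
P(y_i=\pm\tfrac12)=\tfrac12,\qquad X_i\mid y_i\sim N(\mu^{(k)}+y_i\delta^{(k)},\Sigma^{(k)}).
$$

Put $\beta^{(k)}=(\Sigma^{(k)})^{-1}\delta^{(k)}$. We fix $\kappa>1$, $h>0$ and $\Delta>0$, and impose three conditions.

**(C1).** The eigenvalues of $\Sigma$, and almost surely those of $\Sigma^{(k)}$, lie in $[1,\kappa]$.

**(C2).** $\|\beta\|_0\le s$ and $\beta^\top\Sigma\beta=\Delta$.

**(C3).** $E_G\beta^{(k)}=\beta$ and $E_G\|\beta^{(k)}-\beta\|^2\le h^2$.

Conditions C1–C2 correspond to the eigenvalue, separation and sparsity conditions of [1]. Condition C3 replaces its deterministic similarity condition. Some centering is needed for averaging to help, since otherwise all studies could share the same error. The midpoints $\mu$ and $\mu^{(k)}$ are unrestricted.

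The minimax risk is

$$
R^*_K=\inf_{\widehat\psi}\ \sup_{\text{C1–C3}}\ P\{\widehat\psi\text{ misclassifies }Z\}. \tag{1.3}
$$

The infimum runs over all classifiers based on the target and auxiliary data, including nonlinear and randomized ones.

### 1.2. Article structure and notations

Section 2 presents the method and the results. Section 3 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{TV}$ for total variation distance, and $T_t$ for the Chebyshev polynomial of degree $t$. Limits are taken as $p\to\infty$. With $\omega=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$, define

$$
\gamma_t=\frac1{\cosh(t\omega)},\qquad \rho_t=\frac h{\sinh(t\omega)},\qquad
\Psi_t=\Phi\left(-\frac12\sqrt{\frac n{n+1}(\Delta-\kappa\rho_t^2)_+}\right).
$$

## 2. Transfer learning from many small studies

### 2.1. Rationale and moment equations

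The pooled equation $E_G(\delta^{(k)}-\Sigma^{(k)}b)=0$ weights $\beta^{(k)}-b$ by $\Sigma^{(k)}$. Under C3, the correct weight is the identity. We approximate the identity by a polynomial in $\Sigma^{(k)}$ with no constant term, so that no matrix has to be inverted. Let

$$
P_t(x)=\gamma_tT_t\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)=\prod_{i=1}^t\Big(1-\frac x{\theta_i}\Big).
$$

Here $P_t(0)=1$ because $\cosh\omega=(\kappa+1)/(\kappa-1)$. The zeros $\theta_i$ lie in $(1,\kappa)$, and $|P_t|\le\gamma_t$ on $[1,\kappa]$. The corrected moment equation is

$$
E_G\big[\{I-P_t(\Sigma^{(k)})\}(\beta^{(k)}-b)\big]=0. \tag{2.1}
$$

For $t=1$ it is the pooled equation.

### 2.2. The corrected pooling algorithm

#### 2.2.1. Data processing and notations

Fix $t\le m-1$ and put $\ell=\max\{1,\lfloor(m-2)/t\rfloor\}$. In each study, compute

$$
\widehat\delta=\frac4{m-1}\sum_{i=1}^m(y_i-\bar y)X_i .
$$

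Also form orthonormal within-class contrasts. There are $m-2$ of them if both classes occur, and $m-1$ otherwise. Given the parameters and labels, they are i.i.d. $N(0,\Sigma^{(k)})$ and independent of $\widehat\delta$.

Let $\widehat\Sigma_1,\dots,\widehat\Sigma_{t-1}$ be the second-moment matrices of disjoint groups of $\ell$ contrasts. If $t\le m-2$, one further group gives $\widehat\Sigma_0$. If $t=m-1$, a further contrast $V$ exists only when a single class occurs. We then set $\widehat\Sigma_0=2^{m-1}VV^\top$ on that event and $\widehat\Sigma_0=0$ otherwise.

Given the parameters, $\widehat\delta$ and all the $\widehat\Sigma_i$ are unbiased. The pair $(\widehat\delta,\widehat\Sigma_0)$ and the matrices $\widehat\Sigma_1,\dots,\widehat\Sigma_{t-1}$ are mutually independent.

#### 2.2.2. The steps of the algorithm

**Step 1: Corrected residuals.** For $b\in\mathbb R^p$, each study computes

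$$
d_1=\widehat\delta-\widehat\Sigma_0b,\qquad d_{i+1}=(I-\widehat\Sigma_i/\theta_i)d_i,\qquad \widehat g_k(b)=\sum_{i=1}^td_i/\theta_i .
$$

By independence and telescoping, the mean of $\widehat g_k(b)$ given the parameters is the expression inside the expectation in (2.1).

**Step 2: Projected iteration.** Form $B=\lfloor\min(\sqrt K,\log p)\rfloor$ disjoint batches of $K'=\lfloor K/B\rfloor$ studies. Let
$$\mathcal C=\{b:\|b\|\le\sqrt\Delta,\ \|b\|_1\le\sqrt{s\Delta}\}.$$
Starting from $b_0=0$, compute

$$
b_j=\operatorname{Proj}_{\mathcal C}\Big(b_{j-1}+\frac1{K'}\sum_{k\in\text{batch }j}\widehat g_k(b_{j-1})\Big),\qquad \widehat\beta=b_B .
$$

**Step 3: Classification.** Apply (1.1) with $\widehat\beta$ and the overall mean $\widehat\mu$ of the target sample.

The algorithm runs in polynomial time. It uses $t$, $\kappa$, $s$ and $\Delta$, but not $h$.

### 2.3. Asymptotic properties

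We work in the following regime.

**(C4).** $2\le s=o(p)$, $\ 2\le m=o(p)$, and $n=o(s\log(p/s))$.

**Lemma 2.1.** *Suppose C1–C4 hold, and fix $t\ge1$ with $t\le m-1$. If*

$$
K\to\infty,\qquad (p/m)^{t-1}\log^{2t+1}p=o(Km/s), \tag{2.2}
$$

*then $E(\|\widehat\beta-\beta\|^2-\rho_t^2)_+\to0$ uniformly over the model. If also $\kappa\rho_t^2<\Delta$, the classifier has misclassification rate at most $\Psi_t+o(1)$, again uniformly.*

*If the first requirement of C3 is replaced by $E_Gr^{(k)}=0$, these conclusions hold for $t=1$ with $\rho_1$ replaced by zero.*

The last assertion covers studies whose mean differences and covariance matrices are centered at those of the target. In that case two observations per study suffice for consistent estimation of $\beta$. Our main theorem shows that centering the directions leads to a very different answer.

**Theorem 2.1** (The study-size barrier). *Fix $m\ge2$ and suppose C4 holds. Then*

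$$
\inf_{K\ge1}R^*_K=\Psi_{m-1}+o(1).
$$

The lower bound places no restriction on $K$. In particular, if
$$\sinh\{(m-1)\omega\}\le h\sqrt{\kappa/\Delta},$$
then no number of studies gives a worst-case error asymptotically below $1/2$.

**Theorem 2.2** (Dependence on the number of studies). *Fix $t\ge1$ and suppose C4 holds. If*

$$
Km/s=o\{(p/m)^t\}, \tag{2.3}
$$

*then $R^*_K\ge\Psi_t-o(1)$. If also $t\le m-1$ and (2.2) holds, then $R_K^*=\Psi_t+o(1)$.*

Thus uncorrected pooling is asymptotically minimax when $\kappa\rho_1^2<\Delta$, $K\to\infty$ and $\log^3p\ll Km/s\ll p/m$. Up to logarithmic factors, each further factor $p/m$ in the number of studies buys one correction, until $t$ reaches $m-1$. For $\kappa=4$, the first three radii $\rho_t$ are $0.75h$, $0.225h$ and approximately $0.074h$.

**Corollary 2.1.** *Suppose C4 holds, $n\to\infty$, and $m\le p^{1-c}$ for some $c>0$. Then $R_K^*$ tends to the Bayes risk if and only if $m\to\infty$ and $\log K/\log p\to\infty$.*

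The barrier is not special to matrix inversion. Ridge directions and whitened mean differences, for example, have the form $f(\Sigma^{(k)})\delta^{(k)}$.

**Theorem 2.3** (General spectral transforms). *Fix $m\ge2$ and a continuous function $f$ on $[1,\kappa]$. Let $G$ range over the laws under which $\Sigma^{(k)}$ has spectrum in $[1,\kappa]$ and $E_G\|\delta^{(k)}\|^2\le1$. Then*

$$
\lim_{p\to\infty}\ \inf_{K\ge1}\ \inf_{\widehat\vartheta}\ \sup_G\ E\big\|\widehat\vartheta-E_Gf(\Sigma^{(k)})\delta^{(k)}\big\|
=\min_{\deg q\le m-2}\ \max_{1\le x\le\kappa}|f(x)-q(x)|,
$$

*where $\widehat\vartheta$ ranges over all estimators based on the $K$ studies.*

Hence such an average can be learned in all dimensions from studies of size $m$ if and only if $f$ is a polynomial of degree at most $m-2$.

## 3. Conclusions

Under C1–C4, the number of auxiliary studies and their size are not interchangeable. More studies allow higher-order corrections of the pooled moment equation, but the study size caps the order at $m-1$. No classifier improves on the resulting limit in the worst case. Under moment centering the barrier disappears, which gives a precise reason to describe similarity through means and covariances, as in [1].

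Two features of the model enter the exact count $m-1$. The lower bound uses the unrestricted study midpoints, and the last correction uses the single-class studies that arise under random labels. Our results do not cover the logarithmic windows between steps, the regime $m\asymp p$, or target samples of order $s\log(p/s)$. They also do not address source selection from a population that is not centered at the target.

## Appendix

Constants $c,C>0$ may depend on $t,\kappa,h,\Delta$ and may change between lines.

### Appendix A. Proof of Lemma 2.1

Fix $b\in\mathcal C$. Let $\mathcal F$ be generated by the study parameters and labels, and put $A_k=1+\|\beta^{(k)}\|^2$. Then $EA_k\le C$ and $\|E(d_i\mid\mathcal F)\|^2\le CA_k$.

Let $v_i=\|\operatorname{Cov}(d_i\mid\mathcal F)\|$. For fixed vectors $a,x$ and $i\ge1$, the Gaussian fourth-moment formula gives
$$\operatorname{Var}(a^\top\widehat\Sigma_ix\mid\mathcal F)\le2\kappa^2\|a\|^2\|x\|^2/\ell .$$
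The same bound holds for $i=0$ up to a constant. Since $\ell\ge m/(6t)$, we obtain

$$
v_1\le C/m,\qquad v_{i+1}\le Cv_i+C(A_k+pv_i)/m .
$$

Therefore $\|\operatorname{Cov}(\widehat g_k(b)\mid\mathcal F)\|\le CA_km^{-1}(p/m)^{t-1}$.

Let $\xi$ be the batch average of $\widehat g_k(b)-E(\widehat g_k(b)\mid\mathcal F)$. Given $\mathcal F$, its coordinates are polynomials of degree at most $2t$ in Gaussian variables. Such a polynomial satisfies $\|X\|_{L^q}\le(q-1)^t\|X\|_{L^2}$ for $q\ge2$ [19, Theorem 5.10]. Taking $q=\log p$ and using $K'\ge K/(2\log p)$ gives

$$
\sqrt s\,E\|\xi\|_\infty\le C\left\{\frac{s(p/m)^{t-1}\log^{2t+1}p}{Km}\right\}^{1/2}\longrightarrow0. \tag{A.1}
$$

Now condition on the earlier batches. Put $u_j=b_j-\beta$ and $\zeta=\beta^{(k)}-\beta$. The point projected at step $j$ is $\beta+e+e'+\xi$, where

$$
e=u_{j-1}+E_G\{I-P_t(\Sigma^{(k)})\}(\zeta-u_{j-1}).
$$

Here $e'$ is the centered batch average of $E(\widehat g_k(b)\mid\mathcal F)$ at $b=b_{j-1}$, so $E\|e'\|\le C/\sqrt{K'}$. Since $E_G\zeta=0$,

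$$
e=E_GP_t(\Sigma^{(k)})(u_{j-1}-\zeta),\qquad \|e\|^2\le\gamma_t^2(\|u_{j-1}\|^2+h^2).
$$

By C1–C2, $\beta\in\mathcal C$. The projection inequality $\|u_j\|^2\le\langle e+e'+\xi,u_j\rangle$ therefore implies

$$
\|u_j\|^2\le\|e\|^2+4\sqrt\Delta\,\|e'\|+4\sqrt{s\Delta}\,\|\xi\|_\infty .
$$

As $\rho_t^2=\gamma_t^2(\rho_t^2+h^2)$, it follows that

$$
E(\|u_j\|^2-\rho_t^2)_+\le\gamma_t^2E(\|u_{j-1}\|^2-\rho_t^2)_++o(1),
$$

uniformly in $j$ and in the parameters. Since $\gamma_t<1$ and $B\to\infty$, the first claim follows. If instead $E_Gr^{(k)}=0$ and $t=1$, then $e=E_GP_1(\Sigma^{(k)})u_{j-1}$. The same recursion then holds with radius zero.

Write $\|x\|_\Sigma^2=x^\top\Sigma x$. The mean $\widehat\mu\sim N(\mu,\Sigma/n)$ is independent of $\widehat\beta$. Given $\widehat\beta\ne0$, the error probability is therefore

$$
\Phi\left(-\frac{\delta^\top\widehat\beta}{2\sqrt{1+1/n}\,\|\widehat\beta\|_\Sigma}\right).
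$$

If $\|u_B\|_\Sigma^2<\Delta$, then $\widehat\beta\ne0$ and

$$
2\delta^\top\widehat\beta=\|\widehat\beta\|_\Sigma^2+\Delta-\|u_B\|_\Sigma^2\ge2\|\widehat\beta\|_\Sigma\sqrt{\Delta-\|u_B\|_\Sigma^2}.
$$

Finally, $\|u_B\|_\Sigma^2\le\kappa\rho_t^2+o_P(1)$ uniformly, which gives the risk bound. ∎

### Appendix B. Preparations for the lower bounds

A *Jacobi matrix* will mean a symmetric tridiagonal matrix $J$, indexed by $0,\dots,t$, with nonzero entries next to the diagonal and spectrum in $[1,\kappa]$. The coordinate vectors are $e_0,\dots,e_t$.

**Lemma B.1.** *(i) There is a Jacobi matrix with smallest eigenvalue $1$ such that $|e_0^\top J^{-1}e_t|=\gamma_t\|J^{-1}e_t\|$.*

*(ii) For each continuous $f$, there is a Jacobi matrix such that $|e_0^\top f(J)e_t|=\min_{\deg q\le t-1}\max_{[1,\kappa]}|f-q|$.*

*Proof.* Let $D=\operatorname{diag}(x_0,\dots,x_t)$ with $1\le x_0<\dots<x_t\le\kappa$, and let $v$ be a unit vector without zero entries. Orthonormalize $v,Dv,\dots,D^tv$. In this basis $D$ is a Jacobi matrix and $v=e_0$. Every vector orthogonal to $v,\dots,D^{t-1}v$ is a multiple of $e_t$.

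For (i), take the points with $P_t(x_j)=(-1)^j\gamma_t$, so that $x_0=1$. Their Lagrange polynomials $L_j$ satisfy $\operatorname{sign}L_j(0)=(-1)^j$. Hence $1=P_t(0)=\gamma_t\sum_j|L_j(0)|$. Define unit vectors by $v_j=(\gamma_t|L_j(0)|)^{1/2}$ and $v'_j=(-1)^jv_j$. Interpolation gives $v^\top q(D)v'=\gamma_tq(0)$ whenever $\deg q\le t$. Thus $Dv'$ is a multiple of $e_t$, and $v^\top v'=\gamma_t$.

For (ii), take $t+1$ alternation points of the best approximation error. Let $\nu_j$ be proportional to $\prod_{i\ne j}(x_j-x_i)^{-1}$, with $\sum_j|\nu_j|=1$. These weights alternate in sign and annihilate polynomials of degree below $t$. Put $v_j=|\nu_j|^{1/2}$ and $v_j'=\nu_j/v_j$. Then $v'=\pm e_t$, and $|v^\top f(D)v'|=|\sum_j\nu_jf(x_j)|$ is the best approximation error. ∎

**Reduced data.** Fix an $(m-1)\times m$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Applying it to a study gives $m-1$ contrasts. Given the labels and parameters, they are independent $N(\widetilde y_l\delta^{(k)},\Sigma^{(k)})$ vectors, where $\widetilde y$ depends only on the labels. We call the labels and these contrasts the *reduced data*.

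In all lower bounds we take $\mu^{(k)}\sim N(0,\tau^2I)$, independently of everything else. The overall mean of a study is then $\mu^{(k)}+W_k$, where $\mu^{(k)}$ is independent of $W_k$ and the reduced data. Replacing this mean by $\mu^{(k)}$ changes the joint law by at most $E\min(1,\|W_k\|/\tau)$ in total variation. Letting $\tau\to\infty$ with $p$ and $K$ fixed, we may assume that only reduced data are observed.

**Imitating a Jacobi matrix.** Let $d\to\infty$ and $2\le S=o(d)$, and identify $\mathbb R^S$ with the first $S$ coordinates of $\mathbb R^d$. Let $\mathcal V=-\mathcal V$ be a set of at most $2e^S$ unit vectors in $\mathbb R^S$.

Consider laws $H_w$, $w\in\mathcal V$, of a pair $(\delta,\Sigma)$ in dimension $d$, with the spectrum of $\Sigma$ in $[1,\kappa]$. We say that they *imitate* $J$ if, for each continuous $f$ and uniformly in $w$,

$$
E_{H_w}f(\Sigma)\delta=a_fw,\qquad a_f\to e_0^\top f(J)e_t,\qquad E_{H_w}\|f(\Sigma)\delta\|^2\to\|f(J)e_t\|^2, \tag{B.1}
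$$

where $a_f$ does not depend on $w$. Let $Q_{w,\alpha}$ be the law of the reduced data of a study with parameters $(\alpha\delta,\Sigma)$, where $(\delta,\Sigma)\sim H_w$.

A family of measures indexed by all unit $w\in\mathbb R^S$ is *equivariant* if, for each orthogonal $O$, the coordinate change $O\oplus(\pm I_{d-S})$ sends its member at $w$ to its member at $Ow$. For such a family, the integral of $f(\Sigma)\delta$ is a fixed multiple of $w$. Indeed, it is invariant under all these coordinate changes with $Ow=w$.

### Appendix C. Exact non-identifiability

**Lemma C.1.** *Let $m=t+1$ and let $J$ be any Jacobi matrix. For large $d$, there are laws $H_w$ imitating $J$ such that, for every $\alpha$, the law $Q_{w,\alpha}$ is the same for all $w\in\mathcal V$.*

*Proof.* **Step 1: Parameters.** The lower right $t\times t$ block of $J$ has distinct eigenvalues $x_1,\dots,x_t\in[1,\kappa]$. After diagonalizing this block, $J$ and $e_t$ take the forms

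$$
J'=\begin{pmatrix}J_{00}&g^\top\\ g&\operatorname{diag}(x_1,\dots,x_t)\end{pmatrix},\qquad \begin{pmatrix}0\\u\end{pmatrix}.
$$

Because $J$ is tridiagonal,

$$
\sum_{j=1}^tg_ju_jx_j^i=0\qquad(0\le i\le t-2). \tag{C.1}
$$

Put $c_*=\sum_jg_ju_jx_j^{t-1}$, and choose a further point $x_0\in[1,\kappa]$ distinct from $x_1,\dots,x_t$. Let $M=\lfloor d/(4t)\rfloor$ and $\varepsilon=(S/d)^{1/4}$.

The covariance matrix is block diagonal, with the following blocks in order:

- $J'\otimes I_S$, acting on $t+1$ copies of $\mathbb R^S$ numbered $0,\dots,t$;
- $t$ extra coordinates, with variances $x_1,\dots,x_t$;
- $M$ diagonal blocks of size $2t$, where the $i$th has a *type* $j_i\in\{0,\dots,t\}$ and contains each $x_j$ with $j\ne j_i$ twice;
- the identity on the remaining coordinates.

The mean difference depends on $z=(z_0,\dots,z_t)\in(\mathbb R^S)^{t+1}$. Call $z$ *admissible* if $\|z_j\|\le1+\varepsilon$ for all $j$. For admissible $z$, let $\delta$ equal $z_0$ on copy $0$ and $u_jz_j$ on copy $j\ge1$. Let it equal $u_j\{(1+\varepsilon)^2-\|z_j\|^2\}^{1/2}$ on extra coordinate $j$, and zero elsewhere. For other $z$, put $\delta=0$. Thus $\|\delta\|$ is bounded.

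Finally, apply an independent Haar orthogonal matrix to the last $d-S$ coordinates.

**Step 2: A transform of the data.** Condition on the labels and absorb $\alpha$ into $\widetilde y$. Before the Haar rotation, split the $t$ contrasts as $(X_l^0,X_l^\perp)\in\mathbb R^S\times\mathbb R^{d-S}$. Let $\Gamma$ be the Gram matrix of the $X_l^\perp$.

The rotated data are obtained from $(X^0,\Gamma)$ by a Markov kernel that does not involve the parameters. By uniqueness of Fourier–Laplace transforms, two finite mixing measures therefore give the same data measure if they give the same integral of

$$
\mathcal L=E\exp\Big\{\mathrm i\sum_{l=1}^tv_l^\top X_l^0-\tfrac12\operatorname{tr}(A\Gamma)\Big\}
$$

for all $v_l\in\mathbb R^S$ and all positive definite $A$. An orthogonal change of the $t$ contrasts only changes $\widetilde y$ and the $v_l$. We may thus take $A=\operatorname{diag}(1/\lambda_l)$.

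Let $D=\operatorname{Cov}(X_l^\perp)$, which is diagonal, and let $F=\operatorname{Cov}(X_l^\perp,X_l^0)$. Gaussian integration expresses $\mathcal L$ as the product over $l$ of

$$
\det(I+D/\lambda_l)^{-1/2}\exp\Big\{\mathrm i\widetilde y_lv_l^\top\delta^0-\tfrac12J_{00}\|v_l\|^2-\tfrac12(\widetilde y_l\delta^\perp+\mathrm iFv_l)^\top(D+\lambda_lI)^{-1}(\widetilde y_l\delta^\perp+\mathrm iFv_l)\Big\}.
$$

For admissible $z$, the extra coordinates make the term quadratic in $\delta^\perp$ independent of $z$. With $\Pi(x)=\prod_{l=1}^t(\lambda_l+x)$, a block of type $j$ contributes a constant times $\prod_{j'\ne j}\Pi(x_{j'})^{-1}$. This is proportional to $\Pi(x_j)$. Hence

$$
\mathcal L=\mathcal L_0\prod_{i=1}^M\Pi(x_{j_i})\,\exp\Big(\mathrm i\sum_{j=0}^ta_j^\top z_j\Big), \tag{C.2}
$$

where $\mathcal L_0$ depends on neither $z$ nor the types, and

$$
a_0=\sum_l\widetilde y_lv_l,\qquad a_j=-g_ju_j\sum_l\frac{\widetilde y_lv_l}{\lambda_l+x_j}\quad(j\ge1).
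$$

**Step 3: A linear relation.** The vector polynomial $\sum_l\widetilde y_lv_l\,\Pi(x)/(\lambda_l+x)$ has degree at most $t-1$, and its coefficient of $x^{t-1}$ is $a_0$. By (C.1),
$$\sum_{j=1}^t\Pi(x_j)a_j=-c_*a_0 .$$

Let $\nu_j=\prod_{i\ne j}(x_j-x_i)^{-1}$, with $i$ and $j$ in $\{0,\dots,t\}$. Since $\Pi$ is monic of degree $t$, divided differences give $\sum_j\nu_j\Pi(x_j)=1$ and $\sum_j\nu_j=0$. Define $\eta_j=\mathbf 1\{j\ge1\}e_j+c_*\nu_je_0\in\mathbb R^{t+1}$. For any $w$, the vector $\mathbf a=(a_j^\top w)_{j=0}^t$ then satisfies

$$
\sum_{j=0}^t\Pi(x_j)\,\eta_j^\top\mathbf a=0,\qquad\text{while}\qquad \sum_{j=0}^t\eta_j=(0,1,\dots,1)^\top. \tag{C.3}
$$

This is where we use that a study has only $t$ contrasts.

**Step 4: Random types and means.** Give each of the $M$ blocks, independently, a type $j_i$ and a mark $\zeta_i\in\mathbb R^{(t+1)\times S}$. Let $z_0,\dots,z_t$ be the rows of $c_0M^{-1}\sum_i\zeta_i$, for a constant $c_0$ chosen below.

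Under the law $\pi_0$, the type is uniform and the mark is an independent standard Gaussian matrix. To define $\pi_w$, write $\zeta=\xi w^\top+\zeta^\perp$ with $\zeta^\perp w=0$. Keep $\zeta^\perp$ independent and with the same law, and keep the type uniform. Given type $j$, let $\xi$ have density

$$
\varphi(\xi)-\frac{t+1}{c_0}\,\eta_j^\top\nabla\chi(\xi). \tag{C.4}
$$

Here $\varphi$ is the standard normal density on $\mathbb R^{t+1}$, and $\chi$ is a fixed smooth probability density supported in the unit ball. Take $c_0$ large enough that (C.4) is nonnegative. Integration by parts and (C.3) give $c_0E\xi=(0,1,\dots,1)^\top$.

Let $H_w^{[i]}$ be the law of $(\delta,\Sigma)$ when the first $i$ blocks follow $\pi_w$ and the others follow $\pi_0$. These families are equivariant, and $H^{[0]}$ does not depend on $w$. Under $H_w^{[i]}$,
$$Ez=(i/M)(0,w,\dots,w).$$

The part of $z$ orthogonal to $w$ is Gaussian, with variance $c_0^2/M$ in each of $O(S)$ directions. The part along $w$ is an average of independent sub-Gaussian vectors. Since $\varepsilon^2d=\sqrt{Sd}\gg S$,

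$$
P(\|z-Ez\|>\varepsilon/2)\le Ce^{-c\sqrt{Sd}}. \tag{C.5}
$$

The same bound holds if one $\xi_i$ is replaced by zero.

**Step 5: Changing one block.** Let $\mathcal G_i$ be the event that all rows of $z$, computed with $\xi_i=0$, have norm at most $1+\varepsilon/2$. Its complement has probability at most $Ce^{-c\sqrt{Sd}}$.

The constructions of $H_w^{[i]}$ and $H_w^{[i-1]}$ differ only in the law of $(j_i,\xi_i)$, and only on $\|\xi_i\|\le1$. On $\mathcal G_i$, all these values give admissible $z$, because $c_0/M\le\varepsilon/2$ for large $d$. Condition on all the other variables, including $\zeta_i^\perp$. By (C.2), on $\mathcal G_i$ the difference between the two integrals of $\mathcal L$ is a multiple of

$$
\sum_j\Pi(x_j)\int\eta_j^\top\nabla\chi(\xi)\,e^{\mathrm ic_0\mathbf a^\top\xi/M}d\xi
=-\frac{\mathrm ic_0}M\Big(\sum_j\Pi(x_j)\eta_j^\top\mathbf a\Big)\int\chi(\xi)e^{\mathrm ic_0\mathbf a^\top\xi/M}d\xi=0 .
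$$

So the contributions of $\mathcal G_i$ to the two data laws coincide, for every label vector and every $\alpha$.

**Step 6: Removing the remainder.** Let $\Lambda_w^+$ and $\Lambda_w^-$ be the sums over $i$ of the contributions of $\mathcal G_i^c$ to $H_w^{[i]}$ and $H_w^{[i-1]}$, respectively. These are equivariant positive measures of equal mass, at most $CMe^{-c\sqrt{Sd}}$. By telescoping, $H_w^{[M]}+\Lambda_w^-$ and $H^{[0]}+\Lambda_w^+$ induce the same data measure.

Define $H_w$ by normalizing

$$
H_w^{[M]}+\Lambda_w^-+\sum_{w'\in\mathcal V\setminus\{w\}}\Lambda_{w'}^+ .
$$

This sum induces the same data measure as $H^{[0]}+\sum_{w'\in\mathcal V}\Lambda^+_{w'}$, which does not depend on $w$.

It remains to check (B.1). The first identity follows from equivariance and $\sum_{w'\ne w}w'=-w$. The added mass is at most $CMe^{S-c\sqrt{Sd}}\to0$. By (C.5), with probability tending to one under $H_w^{[M]}$, the unrotated $\delta$ lies within $O(\sqrt\varepsilon)$ of $(0,u)\otimes w$. That vector belongs to the block on which $\Sigma=J'\otimes I_S$. Since $\delta$ is bounded, both limits in (B.1) follow. ∎

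### Appendix D. A limited number of studies

We first recall the information-percolation bound of [17, 18], with a proof of the form that we use.

**Lemma D.1.** *Place independent uniform signs $x_v$ on the vertices of a finite multigraph. Observe the signs on a set $\mathcal B$. For each edge $e=uv$, observe $Y_e=a_ex_ux_v+Z_e$, with independent standard normal $Z_e$. Then, for a vertex $o\notin\mathcal B$,*

$$
E\big[E(x_o\mid\text{observations})^2\big]\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}a_e^2,
$$

*where the sum is over self-avoiding paths from $o$, stopped on reaching $\mathcal B$.*

*Proof.* Fix an edge and condition on all other observations. Let $x=x_ux_v$. Let $p_\pm$ be the densities of $Y_e$ given $x=\pm1$, and let $\bar p$ be their mixture under the conditional law of $x$. Direct calculation and Cauchy–Schwarz give

$$
\operatorname{Var}\{E(x\mid Y_e)\}=\Big(1-\int\frac{p_+p_-}{\bar p}\Big)\operatorname{Var}x\le\Big\{1-\Big(\int\sqrt{p_+p_-}\Big)^2\Big\}\operatorname{Var}x=(1-e^{-a_e^2})\operatorname{Var}x .
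$$

The conditional mean of $x_o$ given $x$ is affine in $x$. So the quantity to be bounded cannot decrease if $Y_e$ is replaced by an observation that reveals $x$ with probability $1-e^{-a_e^2}\le a_e^2$ and otherwise reveals nothing.

Make this replacement at every edge in turn. The posterior mean of $x_o$ is then zero unless revealed edges join $o$ to $\mathcal B$. A union bound finishes the proof. ∎

**Lemma D.2.** *Let $m=o(d)$, and let $J$ be a Jacobi matrix with smallest eigenvalue $1$. For large $d$, there are laws $H_w$ imitating $J$ such that*

$$
\mathrm{TV}(Q_{w,\alpha}^{\otimes K},Q_{w',\alpha}^{\otimes K})\le C|\alpha|\,\|w-w'\|\sqrt{Km(m/d)^t}+CKe^{-\sqrt d}.
$$

*Proof.* Let $N=\lfloor(d-S)/t\rfloor$. Let $U_1,\dots,U_t$ be independent $N\times S$ matrices with i.i.d. $N(0,1/N)$ entries. Put $U=\operatorname{diag}(I_S,U_1,\dots,U_t)$, with zero rows added to make $d$ rows.

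The singular values of $U_j$ lie within $(\sqrt S+x)/\sqrt N$ of $1$ with probability at least $1-2e^{-x^2/2}$ [20, Theorem II.13]. Hence, for some $\varepsilon\to0$, the event $\|U^\top U-I\|\le\varepsilon$ has probability at least $1-Ce^{-\sqrt d}$. On this event set

$$
\Sigma=I+\frac{U\{(J-I)\otimes I_S\}U^\top}{1+\varepsilon},\qquad \delta=U(e_t\otimes w). \tag{D.1}
$$

Otherwise set $(\delta,\Sigma)=(0,I)$. These laws are equivariant, and the spectrum lies in $[1,\kappa]$.

On the event above, $U$ is within $o(1)$ of the isometry $\widetilde U=U(U^\top U)^{-1/2}$. Thus $f(\Sigma)\delta=\widetilde U\{f(J)e_t\otimes w\}+o(1)$, first for polynomials and then, by uniform approximation, for continuous $f$. This proves (B.1).

At a cost of $CKe^{-\sqrt d}$, we may use (D.1) for all $U$. By equivariance, we may assume that $w$ and $w'$ differ only in their first coordinate. It equals $\sigma w_1$, where $\sigma=\pm1$ and $w_1=\|w-w'\|/2$. Give $\sigma$ the uniform prior, and reveal the study midpoint.

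The matrix $J-I$ is singular and positive semidefinite. Its leading $t\times t$ block is positive definite, because an eigenvector of a Jacobi matrix has nonzero last coordinate. Cholesky factorization gives $(J-I)/(1+\varepsilon)=FF^\top$, where $F$ is lower bidiagonal with columns $0,\dots,t-1$.

The $d\times m$ data matrix is then standard Gaussian noise plus $S$ terms, one for each column index of the $U_j$. Given the labels these terms are independent, and only the first involves $\sigma$. Removing the others can only increase the distance between the two laws. Write $u_j$ for the first column of $U_j$, and let $\xi_0,\dots,\xi_{t-1}$ be independent $N(0,I_m)$ vectors. The remaining blocks are

$$
u_j(F_{j,j-1}\xi_{j-1}+F_{jj}\xi_j)^\top+Z_j\quad(1\le j<t),\qquad
u_t(F_{t,t-1}\xi_{t-1}+\sigma\alpha w_1y)^\top+Z_t,
$$

together with a function of $\xi_0$ and independent noise.

Reveal $\xi_0$ and the absolute values of all entries of the $u_j$ and $\xi_j$. In each block, also reveal the two rank-one terms separately, each with independent noise of variance $1/2$. Their sum recovers the block.

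Lemma D.1 now applies to the graph with successive layers
$$\xi_0,\ u_1,\ \xi_1,\ \dots,\ \xi_{t-1},\ u_t,\ \{\sigma\}.$$
An edge between entries $u$ and $\xi$ has $a_e^2\le2\kappa u^2\xi^2$. The vertex $\sigma$ is joined to each entry $u$ of $u_t$ by $m$ edges with $a_e^2=\alpha^2w_1^2u^2/2$.

A path from $\sigma$ to layer $\xi_0$ visits $q\ge t$ vertices of each kind. There are at most $m(2N)^q(2m)^q$ such paths. The visited entries are distinct and independent, with $Eu^4=3/N^2$ and $E\xi^4=3$. Each path therefore has expected weight at most $\alpha^2w_1^2(36\kappa^2/N^2)^q$. It follows that

$$
E\big[E(\sigma\mid\text{data})^2\big]\le\alpha^2w_1^2m\sum_{q\ge t}(144\kappa^2m/N)^q\le C\alpha^2w_1^2m(m/d)^t .
$$

The squared Hellinger distance $\int(\sqrt{p_+}-\sqrt{p_-})^2$ between the two data laws is at most twice the left side. It is subadditive over independent studies, and it bounds $\mathrm{TV}^2$. ∎

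### Appendix E. Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

**Upper bounds.** If $\kappa\rho_t^2\ge\Delta$, then $\Psi_t=1/2$, which a fair coin attains. Otherwise apply Lemma 2.1. For Theorem 2.1, take $t=m-1$ and $K=p^{m+1}$.

**The prior for the lower bounds.** Put $d=p-1$, $s'=s-1$, $L=\lceil\sqrt{p/s}\,\rceil$ and $S=s'L=o(p)$. Divide the coordinates of $\mathbb R^S$ into $s'$ groups of size $L$. Let $\mathcal W$ consist of the vectors with one entry $1/\sqrt{s'}$ in each group and zeros elsewhere. The set $\mathcal V=\mathcal W\cup(-\mathcal W)$ has $2L^{s'}\le2e^S$ elements.

Take $J$ from Lemma B.1(i). For Theorem 2.1, take $H_w$ from Lemma C.1 with $t=m-1$. For Theorem 2.2, take $H_w$ from Lemma D.2.

Fix $0<r<\min(\rho_t,\sqrt{\Delta/\kappa})$. Let $\alpha=r/a_f$ with $f(x)=1/x$, which is bounded for large $p$. Let $\beta_0=(\Delta/\kappa-r^2)^{1/2}$. Draw $w$ uniformly from $\mathcal W$, and draw $\mu_0\sim N(0,\tau^2)$ independently. The target has

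$$
\Sigma=\kappa I,\qquad\beta=(\beta_0,rw,0),\qquad\mu=(\mu_0,0).
$$

A study has $\delta^{(k)}=(\beta_0,\alpha\delta')$ and $\Sigma^{(k)}=1\oplus\Sigma'$, where $(\delta',\Sigma')\sim H_w$.

Conditions C1–C2 hold. By (B.1), $E_G\beta^{(k)}=\beta$ exactly, and

$$
E_G\|\beta^{(k)}-\beta\|^2\longrightarrow r^2(\gamma_t^{-2}-1)=r^2\sinh^2(t\omega)<h^2 .
$$

So C3 holds for large $p$.

**The data do not locate $w$.** Let $\eta$ be the largest total variation distance between the laws of all reduced auxiliary data, over pairs $w,w'\in\mathcal W$ that differ in one group. For Theorem 2.1, $\eta=0$ for every $K$. For Theorem 2.2, $\eta\to0$ by Lemma D.2 and (2.3), because $\|w-w'\|^2=2/s'$ and $K\le p^{t+1}$.

Let $\ell_g$ be the position selected in group $g$, and condition on the other positions. Couple the auxiliary data with a copy generated under $\ell_g=1$. The copy is independent of $\ell_g$, and the two disagree with probability at most $\eta$. Conditioning on the copy and on the indicator of disagreement shows that the auxiliary data carry mutual information at most $\log2+\eta\log L$ about $\ell_g$.

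The target carries information at most $n\Delta/(4s')$, since this bounds the Kullback–Leibler divergence between any two positions.

Let $\mathcal D$ consist of the reduced auxiliary data and the last $p-1$ coordinates of the target sample. The positions are independent, and the two parts of $\mathcal D$ are independent given $w$. Hence, by C4,

$$
I(\ell_g;\mathcal D)\le I(\ell_g;\mathcal D\mid\ell_{-g})\le\log2+\eta\log L+\frac{n\Delta}{4s'}=o(\log L).
$$

Let $w'$ be a further draw from the posterior given $\mathcal D$. Fano's inequality gives
$$P(\ell_g'=\ell_g)\le\frac{I(\ell_g;\mathcal D)+\log2}{\log L}.$$
Since $w^\top w'$ is the fraction of matching positions, $E(w^\top w')\to0$.

**The classification error.** Write the new observation as $Z=(Z_0,Z_+)$, with label $Y=\pm1/2$. Given $(\mathcal D,Y)$, the law of $Z_+$ is the posterior mixture of $N(Y\kappa rw,\kappa I)$. Its expected chi-squared divergence from $N(0,\kappa I)$ is

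$$
E\exp(\kappa r^2w^\top w'/4)-1\le(e^{\Delta/4}-1)E(w^\top w')\longrightarrow0 .
$$

Up to $o(1)$ in total variation, $(\mathcal D,Z_+)$ is therefore independent of the triple formed by $Y$, $Z_0$ and the first coordinates of the target sample.

Given those first coordinates, the two class distributions of $Z_0$ are normal. Their means differ by $\kappa\beta_0$, and their common variance is $\kappa+(n/\kappa+\tau^{-2})^{-1}$. Letting $\tau\to\infty$, we obtain

$$
R_K^*\ge\Phi\left(-\frac12\sqrt{\frac n{n+1}(\Delta-\kappa r^2)}\right)-o(1).
$$

For Theorem 2.1, the remainder does not depend on $K$. Letting $r$ increase to $\min(\rho_t,\sqrt{\Delta/\kappa})$ proves both theorems. ∎

*Proof of Corollary 2.1.* If $m\to\infty$ and $\log K/\log p\to\infty$, then (2.2) holds for every fixed $t$. Apply the upper bound and let $t\to\infty$.

Otherwise, along a subsequence, either $m$ is constant or $K\le p^C$. In the first case Theorem 2.1 applies. In the second, (2.3) holds for a sufficiently large fixed $t$, because $p/m\ge p^c$. In both cases the risk stays bounded away from the Bayes risk. ∎

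### Appendix F. Proof of Theorem 2.3

Put $t=m-1$, and let $q(x)=\sum_{i=0}^{m-2}q_ix^i$ be a best approximation to $f$. Given the study parameters, the statistic
$$\sum_{i=0}^{m-2}q_i\,\widehat\Sigma_i\cdots\widehat\Sigma_1\widehat\delta$$
is unbiased for $q(\Sigma^{(k)})\delta^{(k)}$, where the empty product is the identity. For fixed $p$, its second moment is bounded uniformly in $G$. Its average over the studies therefore has expected error at most $\max|f-q|+O(K^{-1/2})$. Letting $K\to\infty$ proves the upper bound.

For the lower bound, take $J$ from Lemma B.1(ii). Apply Lemma C.1 with $d=p$, $S=2$ and $\mathcal V=\{w,-w\}$. Fix $0<\alpha<1$. By (B.1) for the constant function, $E\|\alpha\delta\|^2\le1$ for large $p$.

The two laws give identically distributed reduced data, while their estimands are $\pm\alpha a_fw$. By the triangle inequality, every estimator has expected error at least $\alpha|a_f|$ under one of them, whatever $K$ is. Let $p\to\infty$ and then $\alpha\uparrow1$. ∎
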